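# What an Exact TSO-DSO Flexibility Region Reveals about a Generic, Uncongested, Shunt-free Radial Network with Resources at the Leaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flexibility region (FR) should tell the transmission operator what a distribution grid can deliver while keeping the grid confidential. This paper asks how much an FR hides when it is exact for the AC equations. We consider radial networks with generic parameters, no shunts, constant-power loads, and box-constrained resources at leaves. First, we study an arbitrarily short arc along which one setpoint moves, given only as a planar set at one slack voltage. Apart from two numbers at the moving resource, the arc determines the tree, the impedances and the loads, up to an explicit reflection at each other leaf. Second, we consider such networks that are uncongested and have marginal losses of at most 25%. Among them, the FR determines the tree, all impedances, and the location and limits of every resource. It determines the fixed loads up to exactly one binary choice per fixed-load leaf. The losses-regularized boundary of Liu and Paolone reveals the same data for all but finitely many admissible weights. These results need exact data: to accuracy $\tau$, the power drawn by a moderately loaded lateral of any size is described by $O(\log^2(1/\tau))$ bits.

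## I. Introduction

A distribution system operator (DSO) can report its capabilities to the transmission system operator (TSO) as a set of deliverable active and reactive power exchanges [2]. A common argument for this format is that topology, loads and device data remain private [1], [4]. In a lossless model without congestion the argument is sound, because the FR of box-constrained resources is a rectangle and discloses four numbers.

Liu and Paolone [1] use the augmented relaxed optimal power flow (AR-OPF) of [3] to trace boundaries whose points satisfy the AC equations exactly. The losses of every line bend such a boundary. It is therefore natural to ask which networks have the same FR, or the same traced boundary.

### A. Network Identification Problems

The closest identification results use measurements inside the grid. Deka, Backhaus and Chertkov [5] use data from the terminal buses of a linearized model. Cavraro and Kekatos [6] probe every leaf and recover the tree from the voltage responses, or a reduced tree if only the probed buses are metered. The inverse power flow problem [7] allows hidden buses with zero injection. The privacy risk of Kron-reduced models is discussed in [8].

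An FR offers much less. Every non-slack bus is hidden and loaded, the number of buses is unknown, and the only known voltage is constant. The setpoints that produce a boundary point are not disclosed. To our knowledge, identification from an FR has not been studied.

That nonlinearity can help an inverse problem is known for partial differential equations [9], [10]. Complex extensions of the power flow equations have been used to count solutions [11], [12], and their monodromy has been used to study and compute solutions [13], [14]. Here monodromy separates the laterals of a feeder from its trunk.

### B. Contribution of the Paper

The identification results concern generic shunt-free radial networks with resources at leaves.

1. *Identification from one arc:* We determine exactly what is revealed by an arc along which a single setpoint moves. No bound on size or loading is needed (Theorem 1).

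2. *Networks with the same FR:* Among uncongested networks with marginal losses of at most 25%, a network with $F$ fixed-load leaves shares its FR with exactly $2^F-1$ others, disregarding the voltage and current limits. A traced boundary with an admissible, non-exceptional weight identifies the same data (Theorem 2).

3. *Finite data:* Among networks with at most $L$ lines, $4L-1$ exact random points can replace the arc. For rounded data, the information in the characteristic of a moderately loaded lateral is bounded independently of its size (Section IV-B).

## II. Problem Statement

### A. Notations and Definitions

We use the model of [1] with zero shunts. Bus 0 is the slack bus, with squared voltage $v_0=1$, and bus 1 is its only neighbor. There are $L\ge2$ non-slack buses. Line $l$ joins $\operatorname{up}(l)$ to $l$ and has impedance $z_l=r_l+jx_l$, with $r_l,x_l>0$. Bus $l$ absorbs $s_l=p_l+jq_l$. The top and bottom flows $S_l^t,S_l^b$, squared currents $f_l$ and squared voltages $v_l>0$ satisfy

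$$
\begin{aligned}
S_l^b&=S_l^t-z_lf_l=s_l+\sum_{\operatorname{up}(c)=l}S_c^t,\\
v_l&=v_{\operatorname{up}(l)}-2\Re(z_l^*S_l^t)+|z_l|^2f_l,\qquad f_lv_{\operatorname{up}(l)}=|S_l^t|^2 .
\end{aligned}\tag{1}
$$

One or more leaves are *flexible*, meaning that their absorptions range over nondegenerate rectangles $[p_l^{\min},p_l^{\max}]\times[q_l^{\min},q_l^{\max}]$. All other absorptions are fixed. The flexible setpoints form a vector $u$ in a box $\mathcal U$. The FR $\mathcal Y_{\rm AC}$ is the set of interface powers $y=S_1^t$ of solutions that have $u\in\mathcal U$ and respect the voltage and current limits.

A network is *generic* if its resistances, reactances, fixed $p_l,q_l$ and box bounds are algebraically independent over $\mathbb Q$. This excludes a set of measure zero. When two networks are compared, no independence between them is assumed.

### B. Boundary Tracing and Elementary Arcs

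We call a network *uncongested* if the following two conditions hold.

- **(U1)** For each $u\in\mathcal U$, exactly one solution of (1) respects the limits, and the power flow Jacobian is nonsingular there.
- **(U2)** For some $\mu\le1/4$, the resulting analytic map $y(u)$ satisfies $|\partial y/\partial p_k-1|\le\mu$ and $|\partial y/\partial q_k-j|\le\mu$ on $\mathcal U$, for every flexible leaf $k$.

Thus $\mu$ bounds the marginal losses. Both conditions hold at sufficiently light loading when $0<v^{\min}<1<v^{\max}$.

The traced boundary $\Gamma_\varepsilon$ of [1] consists of the interface powers of the AR-OPF minimizers of

$$
J_\varepsilon=\cos\gamma\,P_1^t+\sin\gamma\,Q_1^t+\varepsilon(P_{\rm loss}+Q_{\rm loss}),\qquad\gamma\in[0,2\pi).\tag{2}
$$

We call $\varepsilon\ge1$ *admissible* if $\varepsilon\mu\le1/4$, the exactness conditions (C1′)–(C3′) and (C4′-FR) of [1] hold, and the augmented constraints exclude none of the solutions in (U1). Tracing then minimizes $J_\varepsilon$ over $\mathcal U$, and the optimal $y$ is unique and continuous in $\gamma$ [1, Lemma 3].

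Now fix all absorptions except $q_k$ at one leaf $k$. The interface powers of the solutions of (1) form a *reactive arc*. Line $k$ and bus $k$ act on the rest of the network only through

$$
P_k^t-r_kf_k=p_k .\tag{3}
$$

The data of the arc are therefore the $4L-2$ real numbers in $(z_l,s_l)_{l\ne k}$ and $(r_k,p_k)$. An *active arc* is defined by letting $p_k$ move, with $(x_k,q_k)$ in place of $(r_k,p_k)$. Both kinds are *elementary arcs*, and they are *generic* if their data are algebraically independent. In a generic network, each edge of $\mathcal U$ maps into a generic elementary arc.

### C. A Symmetry That No FR Can Detect

The *reflection* at a leaf $c$ replaces $s_c$ by $s_c'=z_cs_c^*/z_c^*$ and adds $s_c-s_c'$ to the absorption of $\operatorname{up}(c)$.

**Proposition 1.** *A reflection at a fixed-load leaf preserves $y$ and all voltage and current magnitudes. In particular, it preserves $\mathcal Y_{\rm AC}$.*

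*Proof:* Substitute $S_c^t=s_c+z_cf_c$ in (1). The equations for $f_c$ and $v_c$ involve $s_c$ only through $|s_c|$ and $\Re(z_c^*s_c)$, which are unchanged. The sum $s_{\operatorname{up}(c)}+S_c^t$ is also unchanged. ∎

## III. Identification from a Single Arc

**Theorem 1.** *Suppose that two generic elementary arcs, of shunt-free radial networks $\mathcal N$ and $\mathcal N'$ of any sizes, have infinitely many points in common. Then they are of the same kind. Moreover, there is an isomorphism of the rooted trees that matches the moving leaves and under which:*

1. *$z_l=z_l'$ for all $l\ne k$;*
2. *$(r_k,p_k)=(r_k',p_k')$ for reactive arcs, and $(x_k,q_k)=(x_k',q_k')$ for active arcs;*
3. *the absorptions $s_l$, $l\neq k$, agree after reflections at some leaves other than $k$.*

By (3) and Proposition 1, nothing more can be recovered. The proof continues the arc to a complex curve and identifies the network one bus at a time. A point at infinity reveals the next line, and the monodromy of the next voltage isolates the laterals attached there.

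### A. Complex Extension of the Power Flow Equations

In (1) and its conjugate, replace each conjugate flow $S^*$ by an independent unknown $\tilde S$. Allow complex $f_l$ and nonzero complex $v_l$. The line equations become

$$
\begin{aligned}
&S_l^b=S_l^t-z_lf_l,\qquad \tilde S_l^b=\tilde S_l^t-z_l^*f_l,\qquad f_lv_{\operatorname{up}(l)}=S_l^t\tilde S_l^t,\\
&v_l=v_{\operatorname{up}(l)}-z_l^*S_l^t-z_l\tilde S_l^t+z_lz_l^*f_l .
\end{aligned}\tag{4}
$$

They imply

$$
f_lv_l=S_l^b\tilde S_l^b,\qquad v_{\operatorname{up}(l)}=v_l\,(1+z_l^*S_l^b/v_l)(1+z_l\tilde S_l^b/v_l).\tag{5}
$$

Hence the triples $(v,S,\tilde S)$ at the two ends of a line are rational functions of each other.

Two symmetries will be used. The *mirror* conjugates a solution and exchanges $S$ with $\tilde S$. The *swap* sends $(z,s)$ to $(jz^*,js^*)$ and $(S,\tilde S,v,f)$ to $(jS^*,-j\tilde S^*,v^*,f^*)$. The swap exchanges active and reactive arcs, so the lemmas are stated for a generic reactive arc.

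The numbers $z_l,z_l^*,s_l,s_l^*$ $(l\ne k)$, $r_k$ and $p_k$ are algebraically independent. Some of them therefore avoid any proper algebraic set defined by the others. Also, any generic data vector is carried to any other by an automorphism of $\mathbb C$. An algebraic property may thus be verified after rescaling some of the data by rational factors.

We write $\mathbb C(W)$ for the function field of $W$, and "general" means outside a proper algebraic subset. We use three classical facts in characteristic zero.

- **(F1)** Under a dominant morphism from an irreducible variety to $\mathbb C^2$, the preimage of a general line is irreducible [15, Th. 6.3].
- **(F2)** Two irreducible covers of $\mathbb P^1$ with disjoint sets of branch values have an irreducible fiber product. Indeed, their Galois closures intersect in an unramified, hence trivial, extension.
- **(F3)** Let $C$ be an irreducible plane curve of degree at least two. The Galois group of its intersection with the generic line is the full symmetric group [16, Ch. III, §1]. Its dual curve determines $C$, and its general tangent has one contact of order two and is otherwise transversal.

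### B. Identification of the Laterals

Label the path from the slack bus to the moving leaf as $0,1,\dots,n,n+1=k$, and call it the *trunk*. For $l\notin\{0,k\}$, let $\operatorname{ch}(l)$ be the set of children of $l$ off the trunk. The subtrees fed by these lines are the *laterals* at $l$. Put

$$
\sigma_l=s_l+\sum_{c\in\operatorname{ch}(l)}S_c^t,\qquad \tilde\sigma_l=s_l^*+\sum_{c\in\operatorname{ch}(l)}\tilde S_c^t .
$$

For $c$ off the trunk, define finite sets of admittances recursively by

$$
\mathcal A_c=\Big\{\frac1{z_c}\Big\}\cup\Big\{\frac{\beta}{1+z_c\beta}:\ \beta\in\sum_{h\in\operatorname{ch}(c)}\mathcal A_h\Big\},\tag{6}
$$

where an empty Minkowski sum is $\{0\}$. Each $\mathcal A_c$ contains $0$, and its other elements have positive real part.

**Lemma 1.** *The solutions of the laterals at $l$, with $v=v_l$ free, form an irreducible curve. On its smooth compactification $B_l$:*

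*(a) The zeros and poles of $v$ are simple, and $\mathbb C(B_l)=\mathbb C(v,\sigma_l,\tilde\sigma_l)$.*

*(b) For $c\in\operatorname{ch}(l)$, the functions $S_c^t,\tilde S_c^t,f_c$ are finite wherever $v$ is. Also, $\sigma_l\tilde\sigma_l\ne0$ at the zeros of $v$.*

*(c) At a pole of $v$, we have $\tilde S_c^t/v=\alpha_c$ and $S_c^t/v=\alpha_c^*$. The tuples $(\alpha_c)$ that occur are exactly those in $\prod_c\mathcal A_c$.*

*(d) Exactly one pole, called the open pole, has all $\alpha_c=0$. There $S_c^t$ and $\tilde S_c^t$ equal the total absorption of lateral $c$ and its conjugate.*

*Proof:* If $\operatorname{ch}(l)$ is empty, then $B_l=\mathbb P^1$ and $\sigma_l=s_l$. Otherwise we use induction. For each child $c$, (5) defines $v$ as a function on $B_c$, with $S_c^b=\sigma_c$.

At a zero of $v_c$, the functions $f_c$ and $v$ have simple poles, and $\alpha_c=1/z_c$. At a pole of $v_c$ with $\tilde\sigma_c/v_c=\beta$, we have $v\sim|1+z_c\beta|^2v_c$ and $\alpha_c=\beta/(1+z_c\beta)$. In both cases $S_c^t/v=\alpha_c^*$. The functions $v,S_c^t,\tilde S_c^t,f_c$ have no other poles. Only the open pole of $B_c$ gives $\alpha_c=0$, and $f_c=0$ there.

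The zeros of $v$ are the points where $\sigma_c/v_c=-1/z_c^*$ or $\tilde\sigma_c/v_c=-1/z_c$. These two functions are nonconstant and do not involve $z_c,z_c^*$. By genericity, the zeros are simple. Hence $v:B_c\to\mathbb P^1$ is unramified over $0$ and $\infty$.

Multiplying all absorptions of lateral $c$ by $t$ multiplies its branch values by $t$. Different laterals therefore have disjoint branch values. By (F2), their fiber product $B_l$ is irreducible, and it is unramified over $0$ and $\infty$. This gives (b)–(d), since $s_l$ and $s_l^*$ are generic.

By induction, the pairs $(S_c^t,\tilde S_c^t)$ jointly separate a general fiber of $v$. Replacing $(z,s)$ by $(z/t_c,t_cs)$ in lateral $c$ preserves its voltages and multiplies its flows by $t_c$. For suitable rational $t_c$, the sums $(\sigma_l,\tilde\sigma_l)$ also separate the fiber. This completes (a). ∎

**Lemma 2.** *Among generic networks, the curve $B_l$ with the functions $v,\sigma_l,\tilde\sigma_l$ determines $s_l$ and the laterals at $l$, up to reflections at their leaves.*

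*Proof:* The values of $\tilde\sigma_l/v$ at the poles form the set $\mathcal A=\sum_c\mathcal A_c$. A nonzero element of $\mathcal A_c$ has the form $1/(z_c+w)$, where $w$ involves only deeper impedances. By uniqueness of partial fractions, the nonzero elements of all the $\mathcal A_c$ are linearly independent over $\mathbb Q$.

They are therefore the nonzero elements of $\mathcal A$ that are not sums of two nonzero elements of $\mathcal A$. Two of them belong to different children exactly when their sum lies in $\mathcal A$. We thus recover the children, the sets $\mathcal A_c$, and the value of each $\alpha_c$ at each pole. Among the reciprocals of the nonzero elements of $\mathcal A_c$, the one with least real part is $z_c$. Bus $c$ is a leaf exactly when $|\mathcal A_c|=2$.

Compare two networks with the same curve and functions. For matched children, $S_c^t-S_c^{t\prime}$ has no poles, so it is a constant $\delta_c$. The same argument and Lemma 1(d) give $\tilde S_c^t-\tilde S_c^{t\prime}=\delta_c^*$.

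If $\delta_c=0$, then $v_c,\sigma_c,\tilde\sigma_c$ agree. They generate $\mathbb C(B_c)$, so induction applies.

If $\delta_c\ne0$, consider

$$
v\,(f_c-f_c')=\delta_c^*S_c^t+\delta_c\tilde S_c^t-|\delta_c|^2 .\tag{7}
$$

The function $f_c-f_c'$ is finite where $v$ is finite, and equals $2\Re(\delta_c\alpha_c)$ at each pole of $v$. It is therefore constant, and the open pole shows that it is zero. Hence all elements of $\mathcal A_c$ lie on one real line through $0$. If $c$ had a child $h$, then $z_c$ and $z_c+z_h$ would be real multiples of each other, contrary to genericity.

So $c$ is a leaf, $\delta_c=s_c-s_c'$, and $\Re(z_c^*\delta_c)=0$. Evaluating the right side of (7) at the open pole gives $|s_c'|=|s_c|$. Thus $s_c'$ is the reflected absorption. Finally, $\sigma_l=\sigma_l'$ gives $s_l'=s_l+\sum_c\delta_c$. ∎

### C. The Curve of an Elementary Arc

For $0\le m\le n$, put

$$
Z_m=z_1+\dots+z_m,\qquad T_m=S_{m+1}^t,\qquad \zeta_m=v_m/\tilde T_m,\qquad\tilde\zeta_m=v_m/T_m ,
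$$

with $Z_0=0$. Write $f=f_k$ and $P=(T_n+\tilde T_n)/2$. For $m\geq1$, (4) and (5) give

$$
\begin{aligned}
&v_m=f_m(\zeta_{m-1}-z_m)(\tilde\zeta_{m-1}-z_m^*),\qquad f_{m+1}=\frac{v_m}{\zeta_m\tilde\zeta_m},\\
&\frac1{\zeta_m}=\frac1{\zeta_{m-1}-z_m}-\frac{\tilde\sigma_m}{v_m},\qquad
\frac1{\tilde\zeta_m}=\frac1{\tilde\zeta_{m-1}-z_m^*}-\frac{\sigma_m}{v_m}.
\end{aligned}\tag{8}
$$

Equation (3) becomes

$$
\zeta_n+\tilde\zeta_n=2r_k+2p_k/f.\tag{9}
$$

Suppose that $f_m\to\infty$ while the other two factors of $v_m$ have finite nonzero limits. We may then take the laterals at $m$ near their open pole. The quantities $\zeta_m$, $\tilde\zeta_m$ and $f_{m+1}/f_m$ become holomorphic in $(\zeta_{m-1},\tilde\zeta_{m-1},1/f_m)$. At $1/f_m=0$ they equal $\zeta_{m-1}-z_m$, $\tilde\zeta_{m-1}-z_m^*$ and $1$. We call this choice the *open continuation*.

Apply it from the slack bus, with coordinates $\eta=1/y$ and $\zeta=1/\tilde y\notin\{Z_0,\dots,Z_m\}$. At $\eta=0$,

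$$
\zeta_m=\zeta-Z_m,\quad\tilde\zeta_m=-Z_m^*,\quad\eta f_{m+1}=\frac1\zeta,\quad\eta v_m=-\frac{Z_m^*(\zeta-Z_m)}{\zeta}.\tag{10}
$$

Two functions with simple poles along $\eta=0$ and a nonconstant ratio there are algebraically independent, since the top-degree part of any relation would vanish identically. Put $A_m=v_{m-1}-z_m^*T_{m-1}$, which equals $\zeta_{m-1}\tilde S_m^b$. By (10), each of the pairs

$$
(A_m,\tilde S_m^b),\qquad(v_i,v_m)\ \ (1\le i<m),\qquad(v_m,P),\qquad(P,f)\tag{11}
$$

is algebraically independent for $1\le m\le n$.

Let $\Sigma_m$ be the solution set of lines $1,\dots,m$ and their laterals, with the outflows $T_m,\tilde T_m$ left free. Thus $\Sigma_0$ is the $(y,\tilde y)$-plane.

**Lemma 3.**

*(a) $\Sigma_m$ is an irreducible surface with function field $\mathbb C(v_m,T_m,\tilde T_m)$. For $1\le i\le m$, the general fiber of $\Sigma_m\to B_i$ is irreducible.*

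*(b) $\mathbb C(\Sigma_n)=\mathbb C(v_m,P,f)$ for $1\le m\le n$.*

*(c) Equation (3) defines an irreducible curve in $\Sigma_n$. Its smooth compactification $X$ satisfies $\mathbb C(X)=\mathbb C(y,\tilde y)$.*

*Proof:* (a) We use induction on $m$. We have $v_m=A_m-z_m\tilde S_m^b$. The map $(A_m,\tilde S_m^b)$ on $\Sigma_{m-1}$ is dominant by (11), and it involves $z_m^*$ but not $z_m$. By (F1), the general level curve of $v_m$ is irreducible.

These level curves are the fibers of $\Sigma_m\to B_m$. Every component of $\Sigma_m$ has dimension at least two, because $\Sigma_m$ is cut out by one equation in the product of a surface and a curve. Each component thus dominates $B_m$, and there is only one.

For $i<m$, regard the value of $v_i$ as one more generic datum. On a corresponding fiber of $\Sigma_{m-1}\to B_i$, the function $v_m$ is nonconstant by (11). Its branch values do not involve the laterals at $m$. Scaling the absorptions of those laterals and applying (F2) shows that the fiber remains irreducible in $\Sigma_m$.

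The general level curve of $v_m$ in $\Sigma_{m-1}$ is birational to a curve in the $(S_m^b,\tilde S_m^b)$-plane. This curve is not a line. Otherwise there would be a relation

$$
a_1S_m^b/v_m+a_2\tilde S_m^b/v_m=a_3,
$$

with coefficients rational in $v_m$ that are finite and not all zero at $v_m=\infty$. Then (10) gives $a_2(\infty)=0$, its mirror gives $a_1(\infty)=0$, and so $a_3(\infty)=0$, a contradiction.

Distinct translates of this plane curve are therefore distinct. By Lemma 1(a), the points of $B_m$ over a general $v_m$ give distinct translations $(\sigma_m,\tilde\sigma_m)$. Since $T_m=S_m^b-\sigma_m$, the map $(v_m,T_m,\tilde T_m)$ is birational onto its image.

(b) The surface $\Sigma_n$ and the functions $v_m$, $v_n$, $P$ and $Q^0=(T_n-\tilde T_n)/(2j)+q_n$ do not involve $q_n$. By (11) and (a), a general fiber of $(v_m,P)$ is finite and is separated by $(v_n,Q^0)$. Its points therefore give distinct polynomials $f=(P^2+(Q^0-q_n)^2)/v_n$ in $q_n$. For generic $q_n$, the function $f$ separates them.

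(c) Irreducibility follows from (F1), applied to $(P,f)$ and the generic line $P-r_kf=p_k$. Since $v_1$ is a function of $(y,\tilde y)$, part (b) shows that $(P,f)$ separates a general fiber of $(y,\tilde y)$. So does $P-r_kf$, as $r_k$ is generic. Thus $(y,\tilde y,P-r_kf)$ is injective outside a proper closed set that does not involve $p_k$. The level curve of the generic value $p_k$ is not contained in that set. ∎

The next lemma expresses the passivity of the downstream network.

**Lemma 4.** *Let $0\le m\le n$. Suppose that, at a point of $X$, $f_{m+1}$ has a pole, $\zeta_m$ and $\tilde\zeta_m$ are finite, and $\Re\tilde\zeta_m\le0$. Then $\zeta_m=z_{m+1}$ or $\Re\zeta_m>r_{m+1}$.*

*Proof:* For $m=n$, (9) gives $\Re\zeta_n\ge2r_k$. We proceed by downward induction. If the claim fails at $m<n$, then $w=\zeta_m-z_{m+1}$ is nonzero with $\Re w\le0$. Also, $\tilde w=\tilde\zeta_m-z_{m+1}^*$ has negative real part. By (8), $v_{m+1}$ has a pole, so Lemma 1(c) gives

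$$
1/\zeta_{m+1}=1/w-\alpha,\qquad1/\tilde\zeta_{m+1}=1/\tilde w-\alpha^*,
$$

where $\alpha=0$ or $\Re\alpha>0$. Both right sides are finite and nonzero, with nonpositive real part. Hence $f_{m+2}$ has a pole and the claim fails at $m+1$. ∎

**Lemma 5.** *The curve $X$ contains the following points.*

*(a) A pole of $f_1$ and $f$ at which $\tilde\zeta_0=0$ and $\zeta_0$ is real.*

*(b) For $1\le m\le n$, a pole of $f_m$ at which $\zeta_{m-1}=z_m$ and $\tilde\zeta_{m-1}=-Z_{m-1}^*$.*

*(c) For $1\le m\le n$ and each zero $b$ of $v_m$ on $B_m$, two points over $b$. At these, $(S_m^b,\tilde S_m^b)$ equals $(0,\tilde\sigma_m(b))$ and $(\sigma_m(b),0)$, respectively.*

*Proof:* In each case we construct a holomorphic family in $\Sigma_n$ with parameters $(\eta,w)$, for small $\eta\ne0$. Equation (3) or (9) will extend to $\eta=0$ and have an isolated root in $w$ there. By Hurwitz's theorem it has nearby roots for small $\eta$. A limit point of these solutions in the compact curve $X$ is the required point.

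(a) Use (10) with $w=\zeta$. The root of (9) is $\zeta=2\Re Z_n+2r_k$, which differs from every $Z_i$.

(b) The function $\eta v_m$ is holomorphic near $(\eta,\zeta)=(0,Z_m)$, and has a simple zero in $\zeta$ there. We can therefore solve $\eta v_m=\eta w$ for $\zeta$, so that $v_m=w$. Take a local branch of $B_m$ over $w$. At $\eta=0$, (8) gives

$$
\zeta_m=0,\qquad 1/\tilde\zeta_m=-1/Z_m^*-\sigma_m/v_m,\qquad1/f_{m+1}=0 .
$$

Put $\rho=2\Re(Z_n-Z_m)+2r_k$. The function $\sigma_m/v_m$ is nonconstant and $r_k$ is generic, so $\tilde\zeta_m=\rho$ at some general point of $B_m$. Choose the branch through that point. The open continuation applies at all later buses, because $Z_i-Z_m$ is nonreal for $i>m$. At $\eta=0$, (9) reduces to $\tilde\zeta_m=\rho$, which has the required isolated root.

(c) The point $(z_m\tilde\sigma_m(b),\tilde\sigma_m(b))$ is a generic value of the dominant map $(A_m,\tilde S_m^b)$, because this map involves neither $z_m$ nor $s_m^*$. At a preimage in $\Sigma_{m-1}$, the functions $(v_m,\tilde S_m^b)$ are local coordinates. There $v_m=0$, and $S_m^b=f_mv_m/\tilde S_m^b=0$.

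Use the branch of $B_m$ through $b$, and set $v_m=\eta$ and $\tilde S_m^b=\tilde\sigma_m+\eta w$. At $\eta=0$,

$$
T_m=-\sigma_m(b)\ne0,\qquad\tilde T_m=0,\qquad f_{m+1}=wT_m .
$$

Propagate these values down the trunk as algebraic functions of $w$, using the open continuation for large $w$. Then $f$ and all $v_i$ with $m<i\le n$ tend to infinity with $w$, so they are nonconstant. The resulting algebraic curve does not involve $r_k,p_k$. Hence (3) has an isolated root at a general point of it. At that point the later voltages are finite, nonzero and not branch values, so the family extends holomorphically to small $\eta$.

This gives the first point. The mirror argument gives the second. ∎

### D. Separating the Laterals from the Trunk

Once line $m$ is known, so is $S_m^b=\sigma_m+T_m$. The following lemma allows this sum to be split without knowing either term.

**Lemma 6.** *Let $1\le m\le n$, and let $G$ be the monodromy group of $v_m:X\to\mathbb P^1$. Two points of a general fiber have the same image in $B_m$ if and only if $G$ contains the transposition that exchanges them. Hence the subfield $\mathbb C(B_m)\subset\mathbb C(X)$ depends only on $X$ and $v_m$.*

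*Proof:* Write $v=v_m$, and call the fibers of $X\to B_m$ *blocks*. By Lemma 5(c), a general block has at least two points. Since $G$ permutes the blocks, any transposition in $G$ acts within one block.

For the converse, let $\mathbb F$ be the algebraic closure of the field generated by all data except $r_k,p_k$. By Lemma 3(b), $\Sigma_n$ is birational to an irreducible surface $\Phi(v,P,f)=0$ over $\mathbb F$. The polynomial $\Phi$ depends on $v$, by (11). For general $v$, the plane curve $C_v=\{\Phi(v,\cdot,\cdot)=0\}$ is reduced. By Lemma 3(a), its components correspond to the points of $B_m$ over $v$.

The fiber of $X$ is the intersection of $C_v$ with the line $\ell:P=p_k+r_kf$. It is given by the roots of

$$
\Psi(v,f)=\Phi(v,p_k+r_kf,f).
$$

The blocks are the intersections with the components, which therefore have degree at least two.

We first find one transposition. For general $v$, a general tangent to a component of $C_v$ has one double contact, at which $\partial_v\Phi\ne0$. Its other intersections with $C_v$ are finite and simple. As $v$ varies, such tangents are dense in the space of lines. Otherwise, by (F3), infinitely many $C_v$ would share a component, whose equation would divide $\Phi$.

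The lines that have this property for some $v$ thus form a dense constructible set over $\mathbb F$. This set contains the generic line $\ell$. A small loop around the corresponding value of $v$ induces a transposition.

Finally, $G$ is the Galois group of $\Psi$ over $\mathbb C(v)$. It arises by extension of constants from the Galois group $\hat G$ over $\mathbb F(r_k,p_k,v)$, so it is normal in $\hat G$. The group $\hat G$ contains the Galois group over $\overline{\mathbb F(v)}(r_k,p_k)$. By (F3), the latter induces the full symmetric group on each block. Conjugating our transposition gives every transposition of its block. Since $X$ is irreducible, $G$ is transitive, and the same holds for all blocks. ∎

*Proof of Theorem 1:* By Lemma 3(c), each arc lies on an irreducible curve in the $(y,\tilde y)$-plane. The two curves have infinitely many common points, so they coincide. Both networks therefore have the same $X$, with the same functions $y,\tilde y$.

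By the swap, we may assume that the arc of $\mathcal N$ is reactive. If that of $\mathcal N'$ were active, the swapped Lemma 4 would give $\Im\zeta_0>0$ at the point of Lemma 5(a). So both are reactive.

Suppose that the networks have been matched through trunk bus $m-1$, and that $v_{m-1},T_{m-1},\tilde T_{m-1}$ agree on $X$. This holds for $m=1$.

*The next line.* Assume $m\le n$, and consider the point of Lemma 5(b) for $\mathcal N$. If $n'=m-1$, then (9) for $\mathcal N'$ makes $z_m-Z_{m-1}^*$ real, although its imaginary part is positive. Hence $m\le n'$. Lemma 4 for $\mathcal N'$ now gives $z_m=z_m'$ or $r_m>r_m'$. Exchanging the networks shows that $z_m=z_m'$. Consequently $v_m,S_m^b,\tilde S_m^b$ agree.

*The laterals.* By Lemma 6, the two networks have the same curve $B_m$. Let $b$ be a zero of $v_m$ on it. At the first point of Lemma 5(c),

$$
T_m'=-\sigma_m'(b)\neq0,\qquad\tilde T_m'=\tilde\sigma_m(b)-\tilde\sigma_m'(b).
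$$

If $\tilde T_m'\ne0$, then $f_{m+1}'$ has a pole and $\zeta_m'=\tilde\zeta_m'=0$, contrary to Lemma 4. So $\tilde\sigma_m-\tilde\sigma_m'$ vanishes at every zero of $v_m$.

By Lemma 1, $(\tilde\sigma_m-\tilde\sigma_m')/v_m$ has no poles on $B_m$, and is constant. At the open pole of $\mathcal N$ this constant is zero or has negative real part. At the open pole of $\mathcal N'$ it is zero or has positive real part. Hence $\tilde\sigma_m=\tilde\sigma_m'$, and the mirror argument gives $\sigma_m=\sigma_m'$.

Lemma 2 now matches $s_m$ and the laterals up to reflections. The functions $T_m,\tilde T_m$ agree, so the induction continues.

*The last line.* The argument for the next line, applied in both directions, gives $n=n'$. Then $P=p_k+r_kf=p_k'+r_k'f$ on $X$. Since $f$ is nonconstant by Lemma 5(a), we obtain $(r_k,p_k)=(r_k',p_k')$. ∎

## IV. Identification from Flexibility Regions

### A. The Exact FR and the Losses-regularized Boundary

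Call two networks *equivalent* if they have the same rooted tree, impedances, flexible leaves and resource rectangles, and their fixed absorptions agree after reflections at fixed-load leaves. Voltage and current limits are not part of this comparison.

**Theorem 2.** *Let $\mathcal N$ and $\mathcal N'$ be generic shunt-free radial networks with resources at leaves, both satisfying (U1) and (U2).*

1. *They have the same FR if and only if they are equivalent.*
2. *If $\Gamma_\varepsilon=\Gamma'_{\varepsilon'}$ for admissible weights, each outside a finite set that depends only on its own network, then they are equivalent.*

*Proof:* Equivalent networks have the same FR by Proposition 1. For the other assertions, we find eight common elementary arcs.

*Step 1: corners.* By (U2), each of the four functions $\pm P_1^t\pm Q_1^t$ is strictly monotone in every setpoint. It therefore has a unique minimizer on $\mathcal U$. At this vertex, the $p_k$ are all at their lower bounds or all at their upper bounds, and likewise the $q_k$. Call the four images *corners*.

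At such a vertex, no two of the vectors $\partial y/\partial u_i$ are parallel. Indeed, their determinant is a rational function over $\mathbb Q$ of the real and imaginary parts of the impedances and voltage phasors. It is not identically zero, since at light load

$$
\frac{\partial y}{\partial p_k}=1+2\sum_l z_lP_l^b+O(|s|^2),\qquad
\frac{\partial y}{\partial q_k}=j+2\sum_lz_lQ_l^b+O(|s|^2),
$$

with sums over the path to $k$. Its $4L$ arguments are algebraically independent at the vertex, because the $4L$ generic numbers in $(z,s)$ are rational functions of them. So it does not vanish there.

*Step 2: arcs of the FR.* Center orthogonal coordinates $(\xi,\upsilon)$ at a corner, with $\xi$ increasing with the function minimized there. Each edge of $\mathcal U$ at the vertex maps locally to a graph over $\xi\ge0$. The slopes are distinct by Step 1. By (U2), active and reactive edges have slopes of opposite signs.

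Let $\upsilon=\psi(\xi)$ be the graph of least slope. As a function of $u$, the difference $\upsilon-\psi(\xi)$ vanishes on that edge. It has a positive inward derivative along every other edge, so it is nonnegative near the vertex. Since the minimizer is unique, for small $\xi\ge0$ we have

$$
\psi(\xi)=\min\{\upsilon:(\xi,\upsilon)\in\mathcal Y_{\rm AC}\}.
$$

The graph of greatest slope is likewise given by the maximum. Equal FRs therefore yield a common active arc and a common reactive arc at each corner.

*Step 3: arcs of the traced boundary.* By (U2),

$$
\Big|\frac{\partial J_\varepsilon}{\partial p_k}-\cos\gamma\Big|,\ \ \Big|\frac{\partial J_\varepsilon}{\partial q_k}-\sin\gamma\Big|\ \le\ (1+\sqrt2\,\varepsilon)\mu\ <\ \frac1{\sqrt2}.
$$

Thus $\Gamma_\varepsilon$ passes through the corners at the diagonal directions. Between consecutive corners, alternately only active or only reactive setpoints move. The corners are the diagonal extreme points of $\Gamma_\varepsilon$, so equal curves have equal corners.

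If traced points converge to a corner, their setpoints converge to its vertex. Suppose that two given coordinates are off their bounds along such a sequence. Then both partial derivatives of $J_\varepsilon$ vanish at the vertex, for a limiting $\gamma$. By Step 1, these two equations give $(\cos\gamma,\sin\gamma)=\varepsilon a$ for a fixed vector $a$. This allows at most one $\varepsilon$ for each vertex and each pair of coordinates.

For all other weights, $\Gamma_\varepsilon$ lies on the images of the edges near each corner. By continuity, infinitely many of these points lie on an active edge, and infinitely many lie on a reactive edge. If the two traced boundaries agree, each of these edge images shares infinitely many points with an edge image at the corresponding vertex of the other network.

*Step 4: combining the arcs.* Apply Theorem 1 to the eight pairs of arcs. Each resulting isomorphism preserves the resistances of all lines except possibly one. The resistances are distinct, so the eight isomorphisms coincide. Both kinds of arc occur, so all impedances agree.

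For each leaf $c$, the two arcs at a corner show that $s_c'$ is $s_c$ or its reflection. Hence, at all four vertices,

$$
r_cp_c'+x_cq_c'=r_cp_c+x_cq_c,\qquad|s_c'|=|s_c| .
$$

The first equation shows that the active ranges at $c$ have equal widths, as do the reactive ranges. So $c$ is flexible in both networks or in neither, and $\delta=s_c-s_c'$ is the same at the four vertices. The second equation reads $2\Re(\delta^*s_c)=|\delta|^2$. If $c$ is flexible, this holds at four noncollinear points, which forces $\delta=0$. Only fixed-load leaves can therefore be reflected, and the networks are equivalent. ∎

Generic reflections are nontrivial and preserve genericity. A network with $F$ fixed-load leaves thus belongs to an equivalence class of exactly $2^F$ networks.

### B. Finitely Many Samples and Finite Precision

The next result is a dimension count, in the spirit of Sontag's bound on the number of identification experiments [17].

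**Corollary 1.** *Draw $4L-1$ independent points from a nonatomic distribution on a generic elementary arc of a network with $L$ lines. Almost surely, the conclusions of Theorem 1 hold for every generic elementary arc through these points whose network has at most $L$ lines.*

*Proof:* Let $\mathbb K$ be the countable field generated by the data of the given arc. Almost surely, no sample is algebraic over $\mathbb K$ and the earlier samples. The samples then have transcendence degree $4L-1$ over $\mathbb K$.

If the second arc lay on a different irreducible curve, all common points would be algebraic over $\mathbb K$ and at most $4L-2$ further numbers. This is impossible. So the curves coincide, which is all that the proof of Theorem 1 uses. ∎

Rounded data behave differently. The following entropy argument is of the kind used by Mandache [18]. For the laterals at a bus, let $Z_{ih}$ be the impedance of the common part of the paths from that bus to $i$ and $h$.

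**Proposition 2.** *Fix $\Lambda,\kappa>0$ and $0<\tau<1/2$. Consider a bus and its laterals, of any size, with $\sum_h|s_h|\le\Lambda$ and $\max_i\sum_h|Z_{ih}||s_h|\le\kappa$. The high-voltage branch of $\sigma(v)$ on $v\ge8\kappa$ can be specified to accuracy $\tau\Lambda$ by $O(\log^2(1/\tau))$ bits, with an absolute constant.*

*Proof:* The voltage phasors, divided by that of the attachment bus, satisfy

$$
U_i=1-\frac1v\sum_h\frac{Z_{ih}s_h^*}{\tilde U_h},\qquad\tilde U_i=1-\frac1v\sum_h\frac{Z_{ih}^*s_h}{U_h},\qquad\sigma=\sum_h\frac{s_h}{U_h}.
$$

For complex $|v|>4\kappa$, the first two equations define a contraction of the polydisc $|U_i-1|,|\tilde U_i-1|\le1/2$. So $\sigma$ is holomorphic in $1/v$ and bounded by $2\Lambda$. By Cauchy's estimate, $\sigma=\sum_{i\ge0}a_i(4\kappa/v)^i$ with $|a_i|\le2\Lambda$. It suffices to keep $\lceil\log_2(8/\tau)\rceil$ coefficients and round each to within $\tau\Lambda/4$. ∎

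There are at least $2^{N-1}$ rooted trees with $N$ lines. Assign to each of them any parameters within these bounds. Two of them then have characteristics that differ by at most $2^{-\Omega(\sqrt N)}\Lambda$ on $v\ge8\kappa$.

## V. Illustrative Example

Consider the path $0,1,2$, with a fixed load $s_1$ and a resource at bus 2. A reactive arc lies on the quartic

$$
v_1(T+\tilde T-2p_2)-2r_2T\tilde T=0,
$$

where

$$
v_1=(1-z_1^*y)(1-z_1\tilde y),\quad T=y(1-z_1\tilde y)-s_1,\quad\tilde T=\tilde y(1-z_1^*y)-s_1^* .
$$

The arc determines this polynomial up to a constant factor. Its coefficient of $y^2$ is

$$
-z_1^*(1-z_1\tilde y)\big(1-2(r_1+r_2)\tilde y\big).
$$

The nonreal root gives $z_1$, and the real root then gives $r_2$. On the line $\tilde y=1/z_1$, the only finite point of the quartic is $y=(1-z_1s_1^*)/z_1^*$, which gives $s_1$. Any point of the arc then gives $p_2$. These three special points are those of Lemma 5(b), (a) and (c), respectively.

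## VI. Discussion

Theorem 2 shows that, for the networks considered, projection onto the interface removes almost no information about the grid. Confidentiality must come from rounding, deliberate simplification, congestion or model error. Proposition 2 indicates that rounding can conceal a large lateral. The results establish identifiability, and do not give an efficient or noise-tolerant reconstruction.

Some restrictions are necessary. Without genericity, an unloaded bus between two lines is invisible. Two identical laterals at a bus also act, at high voltage, as one lateral with half the impedances and twice the loads. Under congestion, a boundary arc may lie on the circle $|y|^2=I_1^{\max}$, which reveals only that limit. Theorem 1 still applies to any elementary arcs that remain.

Other restrictions belong to the proof. Line shunts, which [1] allows, are not covered. Neither are resources at interior buses or junctions with exactly zero load.

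## VII. Conclusion

This paper determined what an exact FR discloses about a generic shunt-free radial network with resources at leaves. One elementary arc identifies the network up to leaf reflections and two numbers at the moving resource. Under (U1) and (U2), the FR identifies the tree, the impedances, the resource limits and the loads, up to one bit per fixed-load leaf. So does a traced boundary with an admissible, non-exceptional weight. Open directions include: 1) shunts and interior resources; 2) the precision needed to recover the first few buses; 3) certified inner regions with a quantitative privacy guarantee.
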